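# Characterizing Permissibility and Proper Rationalizability by Rationality and Payoff Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize permissibility and proper rationalizability by incomplete information in finite static games with any number of players, where beliefs about different opponents may be correlated. Rationality is the only condition linking choices to utilities. The possible utility functions form a fixed finite set, obtained by attaching a large shock to some of a player's choices. There is common full belief that players are rational, that none of these functions is excluded, and that those nearer to the original one are infinitely more likely. These conditions yield exactly permissibility if the shock is a bonus, and exactly proper rationalizability if it is a cost. Proper rationalizability is also obtained with standard probabilities, when a player's choices are hit by costs independently at a sufficiently small, uncertain rate. For a player with $m$ choices we use at most $2^m$ utility functions. For permissibility $m+1$ suffice, whereas representing proper rationalizability at the level of types by the same conditions can require $2^m/\sqrt{8m}$. We also characterize iterated admissibility for any number of players, both with and without belief in rationality.

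## 1 Introduction

A player cannot evaluate her choices without some view of what the others will do and why. Epistemic game theory describes such views by belief hierarchies and asks which choices they support (Perea, 2012). Cautious reasoning is usually modeled by *lexicographic beliefs* (Blume et al., 1991a, 1991b), under which an event can be infinitely less likely than another without being excluded.

Three concepts rest on this idea. *Permissibility* (Brandenburger, 1992; Börgers, 1994) asks that the most likely choices of the opponents be rational. *Proper rationalizability* (Schuhmacher, 1999; Asheim, 2001), which descends from Myerson (1978), asks that a better choice always be infinitely more likely than a worse one. *Iterated admissibility* orders choices by the number of rounds of weak dominance they survive (Brandenburger et al., 2008).

In all three, players take irrational choices into account. One may instead regard those choices as rational for other utility functions. Perea and Roy (2017) did this for $\varepsilon$-proper rationalizability, and Liu (2021) did it for the three concepts in lexicographic models. Both papers treat two players. For properness, both need a condition beyond rationality that ties each choice to the distance of the accompanying utility function from the original one. Perea and Roy require that function to be the closest one making the choice optimal. Liu shows that a closest one need not exist for lexicographic beliefs, and requires instead that better choices come with nearer functions. Rationality then plays no part in the characterization.

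Liu asks whether the results extend to $n$ players, whether proper rationalizability can be characterized with rationality, and whether iterated admissibility can be characterized without it (Sections 5.2 and 5.3; we use the numbering of the arXiv version). We answer the three questions affirmatively. For permissibility and proper rationalizability we also dispense with the extra link between choices and utilities. An example shows how.

**Example 1.1 (Bonuses and costs).** Under the belief attributed to her, an opponent ranks $a$ above $b$ and $b$ above $c$. Each choice in a set $S$ now receives the same large bonus, or the same large cost. Her optimal choice is as follows.

| $S$ | $\emptyset$ | $a$ | $b$ | $c$ | $ab$ | $ac$ | $bc$ | $abc$ |
|---|---|---|---|---|---|---|---|---|
| bonus | $a$ | $a$ | $b$ | $c$ | $a$ | $a$ | $b$ | $a$ |
| cost | $a$ | $b$ | $a$ | $a$ | $c$ | $b$ | $a$ | $a$ |

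Suppose that every $S$ is possible and that fewer shocks are infinitely more likely. One bonus explains either $b$ or $c$, so their relative likelihood is free. With costs, $b$ needs one shock and $c$ needs two, so $b$ is infinitely more likely than $c$. Respect of preferences thus follows from rationality and from a belief about utilities that never mentions her ranking.

Theorems 4.1 and 4.2 show that the same three conditions characterize permissibility under bonuses and proper rationalizability under costs. Caution is derived rather than assumed. Theorem 4.3 removes both lexicographic beliefs and distances: it is enough that a player's choices are hit by costs independently, at a small common rate about which the others may be uncertain. Theorem 4.4 shows that our number of utility functions is optimal up to a factor $\sqrt{8m}$ among representations of proper rationalizability in the sense of Definition 4.1. Theorem 4.5 treats iterated admissibility.

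Several ingredients have precedents. Types with a dominant choice are used by Fudenberg et al. (1988) and Dekel and Fudenberg (1990), and Theorem 4.1 is in their spirit. A large cost acts like the removal of a choice from consideration. Myerson and Weibull (2015) relate proper equilibrium to rational play over random consideration sets, each much less likely than its supersets, and our passage from costs to respect of preferences uses their idea. Independent consideration is the model of Manzini and Mariotti (2014), and geometric weights on orderings of choices appear in Kohlberg and Mertens (1986). The main new steps are the lower bound and the converse passage (Lemma 4.3), which shows that shocks treating all choices symmetrically generate *every* properly rationalizable belief.

Sections 2 and 3 set up the two kinds of models. Section 4 states and proves the theorems, Section 5 offers remarks, and Section 6 proves the lemmas.

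## 2 Epistemic Model with Complete Information

Fix a finite static game $\Gamma=(C_i,u_i)_{i\in I}$ with $n\ge2$ players. Put $C=\prod_iC_i$ and $m=\max_i|C_i|$.

A *lexicographic belief* on a finite set $Z$ is a finite sequence $b=(b^1,\dots,b^K)$ of probability distributions on $Z$, whose supports may overlap. The *level* $\ell(E)$ of an event $E$ is the least $k$ with $b^k(E)>0$, or $\infty$ if there is none. The event $E$ is *deemed possible* if $\ell(E)<\infty$, and *infinitely more likely* than $F$ if $\ell(E)<\ell(F)$. We name events by the coordinates they fix.

For $f:Z\to\mathbb R$, let $\operatorname{sgn}_bf$ be the sign of the first nonzero expectation of $f$ under $b^1,\dots,b^K$, or $0$ if all vanish. Two beliefs are *equivalent* if they give the same sign to every $f$.

Let $b$ be a belief of player $i$ about the opponents, and let $v:C\to\mathbb R$. A choice $c$ is *preferred* to $c'$ under $v$ and $b$ if $\operatorname{sgn}_b(v(c,\cdot)-v(c',\cdot))>0$. It is *optimal* if no choice is preferred to it. For $v=u_i$ we call this weak order the *ranking* of $b$ and write $c\succ c'$.

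**Definition 2.1 (Model with complete information).** A model $(T_i,b_i)_{i\in I}$ consists of finite type sets $T_i$ and, for each $t_i\in T_i$, a lexicographic belief $b_i(t_i)$ on $C_{-i}\times T_{-i}$. Every type of $i$ has utility function $u_i$. A type $t_i$

- is *cautious* if, whenever it deems $t_{-i}$ possible, it deems $(c_{-i},t_{-i})$ possible for all $c_{-i}$;
- *primarily believes in rationality* if $c_j$ is optimal for $t_j$ whenever $\ell(c_j,t_j)=1$;
- *respects preferences* if $\ell(c,t_j)<\ell(c',t_j)$ whenever it deems $t_j$ possible and $c\succ c'$ for $t_j$.

A type expresses *common full belief* in some properties if they hold for it and for every type reached from it by repeatedly passing to a type deemed possible. Deleting all other types leaves a model, so we may then assume that all types have these properties.

**Definition 2.2 (Permissibility and proper rationalizability).** A choice is *permissible* if it is optimal for a type, in some model, that expresses common full belief in caution and primary belief in rationality. It is *properly rationalizable* if the same holds with caution and respect of preferences.

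For $n=2$ these are the definitions of Perea (2012) used by Liu. For $n>2$, respect of preferences concerns each opponent's marginal, and correlation between opponents is unrestricted.

**Definition 2.3 (Iterated admissibility).** Let $C_i^0=C_i$. Let $C_i^{k+1}$ consist of the choices in $C_i^k$ that are optimal in $C_i$ for some distribution with support exactly $C_{-i}^k$. The choices in $\bigcap_kC_i^k$ are *iteratively admissible*.

This is the iterated elimination of all weakly dominated choices (Pearce, 1984; Brandenburger et al., 2008). Its survivors are the choices optimal under common assumption of rationality (Perea, 2012, Chapter 7), which is Liu's definition.

## 3 Epistemic Model with Incomplete Information

**Definition 3.1 (Model with incomplete information).** A model $(\Theta_i,w_i,\beta_i)_{i\in I}$ consists of finite type sets $\Theta_i$ and, for each $\theta_i\in\Theta_i$, a utility function $w_i(\theta_i):C\to\mathbb R$ and a lexicographic belief $\beta_i(\theta_i)$ on $C_{-i}\times\Theta_{-i}$. It is *over* $W=(W_i)_{i\in I}$ if each $w_i$ takes values in $W_i$. It is *standard* if every belief has a single level.

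Optimality for $\theta_i$ refers to $w_i(\theta_i)$ and $\beta_i(\theta_i)$. Common full belief is defined as before. Let $H_i=\beta_i(\Theta_i)$. We write $(h_j,v_j)$ for the event that $j$ has belief $h_j$ and utility function $v_j$, and similarly for other combinations.

Following Liu, we obtain a model with complete information, the *reduction*, by taking $H_i$ as the type sets and replacing each $\theta_j$ by $\beta_j(\theta_j)$ inside all beliefs. The reduction of $\theta_i$ is the type $\beta_i(\theta_i)$. We call $\theta_i$ *cautious* if its reduction is cautious.

### 3.1 The first group of conditions

A function is *nearer* than another if its Euclidean distance from the player's original utility function is strictly smaller.

**Definition 3.2 (Regular types).** Let each $W_i$ be finite and nonempty. In a model over $W$, a type $\theta_i$

- *believes in rationality* if it deems $(c_j,\theta_j)$ possible only when $c_j$ is optimal for $\theta_j$;
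- is *rich* if, whenever it deems $h_{-i}$ possible, it deems $(h_{-i},v_{-i})$ possible for all $v_{-i}\in W_{-i}$;
- is *$u$-centered* if $\ell(h_j,v)<\ell(h_j,v')$ whenever it deems both events possible and $v$ is nearer than $v'$.

A type is *$W$-regular* if it expresses common full belief in these three properties.

The last two conditions restrict only the marginal on the opponents' types. None of the three depends on the type's own utility function. Adding types to a model does not affect the old ones.

**Definition 3.3 (Bonuses and costs).** Fix $M>\max_i(\max u_i-\min u_i)$. For $S\subseteq C_i$ let
$$u_i^{\pm S}(c_i,c_{-i})=u_i(c_i,c_{-i})\pm M\,\mathbf 1_S(c_i),\qquad W_i^\pm=\{u_i^{\pm S}:S\subseteq C_i\}.$$
The *trimmed* version of $W_i^+$ keeps only the sets with $|S|\le1$. The trimmed version of $W_i^-$ keeps only the sets $S\ne C_i$.

The distance from $u_i^{\pm S}$ to $u_i$ is $M\sqrt{|S|\,|C_{-i}|}$, so nearer means fewer shocks.

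**Lemma 3.1 (Optimal choices).** Fix a belief of player $i$ and its ranking.

(a) The optimal choices under $u_i^{+S}$ are the best elements of $S$, or of $C_i$ if $S=\emptyset$. Those under $u_i^{-S}$ are the best elements of $C_i\setminus S$, or of $C_i$ if $S=C_i$.

(b) If $c\succ c'$ and $c'$ is optimal under $u_i^{-S}$, then $c\in S$, and $c$ is the only optimal choice under $u_i^{-(S\setminus\{c\})}$.

(c) The unique nearest function in $W_i^-$ under which $c$ is optimal is $u_i^{-B(c)}$, where $B(c)=\{e:e\succ c\}$.

If each choice of $j$ is hit independently with probability $q$, the set of choices hit has distribution $\pi_q(S)=q^{|S|}(1-q)^{|C_j|-|S|}$.

**Definition 3.4 (Rare independent costs).** Let $0<\varepsilon\le1/2$. A type in a standard model over $W^-$ *believes in $\varepsilon$-rare independent costs* if the following holds for every opponent $j$ and every $h_j$ it deems possible. Conditional on $h_j$, the distribution of the set $S$ with $w_j(\theta_j)=u_j^{-S}$ is a finite mixture of distributions $\pi_q$ with $0<q\le\varepsilon$.

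Independence across different players is not required. Since $q/(1-q)\le2\varepsilon\le1$, every such mixture $\pi$ satisfies
$$\pi(S')\le2\varepsilon\,\pi(S)\quad\text{whenever }|S'|>|S|.\tag{1}$$

### 3.2 The second group of conditions

The next two definitions adapt Liu's Definitions 3.4 and 3.8 to $n$ players.

**Definition 3.5 (Best choices have the nearest utilities).** A type believes that *best choices have the nearest utilities* if the following holds for all pairs $(c,\theta_j)$ and $(c',\theta_j')$ that it deems possible and that share a belief $h_j$. If $c$ is best in the ranking of $h_j$ and $c'$ is not, then $w_j(\theta_j)$ is nearer than $w_j(\theta_j')$.

Let $\mathcal R$ be the class of models in which all types are cautious and believe in rationality. Let $\mathcal N$ be the class in which all types are cautious and satisfy Definition 3.5. Utility functions are unrestricted in both classes, and $\mathcal N$ does not require belief in rationality.

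**Definition 3.6 (Common assumption of $u$).** Fix $\mathcal M\in\{\mathcal R,\mathcal N\}$. We define sets $\Theta_i^k$ in all models of $\mathcal M$ simultaneously, starting from $\Theta_i^0=\{\theta_i:w_i(\theta_i)=u_i\}$. Let $D_i^k$ be the set of choices optimal for a type in $\Theta_i^k$ in some model of $\mathcal M$. Call a profile $(c_{-i},\theta_{-i})$ *$k$-good* if $\theta_{-i}\in\Theta_{-i}^k$. Then $\Theta_i^{k+1}$ consists of the types in $\Theta_i^k$ for which

(a) every $c_{-i}\in D_{-i}^k$ occurs in a $k$-good profile deemed possible, and

(b) every $k$-good profile deemed possible is infinitely more likely than every profile that is not $k$-good.

The types in $\bigcap_k\Theta_i^k$ express *common assumption of $u$* relative to $\mathcal M$.

## 4 Characterizations

### 4.1 With rationality: permissibility and proper rationalizability

Our first two characterizations hold for types as well as for choices, in the following sense.

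**Definition 4.1 (Representation).** $W$ *represents proper rationalizability* in $\Gamma$ if

(R1) the reduction of every $W$-regular type expresses common full belief in caution and respect of preferences, and

(R2) for every type expressing common full belief in caution and respect of preferences, some $W$-regular type has an equivalent belief about the opponents' choices.

It *represents permissibility* if the same holds with primary belief in rationality in place of respect of preferences.

**Theorem 4.1 (Bonuses characterize permissibility).** In every finite game, $W^+$ represents permissibility. In particular, $c_i$ is permissible if and only if it is optimal for a $W^+$-regular type with utility function $u_i$. The same holds for the trimmed sets, which have $|C_i|+1$ elements.

**Theorem 4.2 (Costs characterize proper rationalizability).** In every finite game, $W^-$ represents proper rationalizability. In particular, $c_i$ is properly rationalizable if and only if it is optimal for a $W^-$-regular type with utility function $u_i$. The same holds for the trimmed sets, which have $2^{|C_i|}-1$ elements.

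The statements about choices follow from (R1) and (R2), since we can always add a type with a given belief and utility function $u_i$.

**Theorem 4.3 (Characterization by independent costs).** For every finite game there is $\varepsilon_0\in(0,1/2]$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and each choice $c_i$, the following are equivalent:

(a) $c_i$ is properly rationalizable;

(b) in some standard model over $W^-$, $c_i$ is optimal for a type with utility function $u_i$ that expresses common full belief in rationality, richness, and $\varepsilon$-rare independent costs.

For two players richness can be omitted from (b), because $\pi_q$ has full support.

**Theorem 4.4 (Exponentially many utility functions are necessary).** Consider the game with $C_1=C_2=\{1,\dots,m\}$, $u_1(c_1,c_2)=\mathbf 1[c_1=c_2]$, and $u_2\equiv0$. Suppose that $(W_1,W_2)$ represents proper rationalizability, where "nearer" may be any strict partial order on each $W_i$. Then
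$$|W_1|\ge\binom{m-1}{\lfloor (m-1)/2\rfloor}\ge\frac{2^m}{\sqrt{8m}}.$$
If $v-u_1$ depends only on $c_1$ for every $v\in W_1$, then $|W_1|\ge2^m-1$.

By Theorem 4.2, the last bound is attained.

### 4.2 With or without rationality: iterated admissibility

**Theorem 4.5 (Characterization of iterated admissibility).** Let $\mathcal M$ be either $\mathcal R$ or $\mathcal N$. In every finite game, a choice is iteratively admissible if and only if it is optimal for a type, in some model of $\mathcal M$, that expresses common assumption of $u$ relative to $\mathcal M$.

### 4.3 Proof of Theorem 4.1

**Lemma 4.1 (From shocks to complete information).** Let $\theta_i$ be rich and believe in rationality, in a model over $W^+$ or $W^-$, trimmed or not. Then its reduction is cautious. If $\theta_i$ is also $u$-centered, its reduction primarily believes in rationality in the case of $W^+$, and respects preferences in the case of $W^-$.

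The types deemed possible by the reduction of $\theta_i$ are the reductions of those deemed possible by $\theta_i$. Hence Lemma 4.1 gives (R1) for both Theorems 4.1 and 4.2.

For (R2), take a model in which all types are cautious and primarily believe in rationality. The new types are the pairs $(t_i,S)$ with $S$ an allowed set, and $(t_i,S)$ has utility function $u_i^{+S}$. Let $b_i(t_i)=(b^1,\dots,b^K)$. Let $\mu^k$ be the marginal of $b^k$ on $C_{-i}$, and $\tau$ the marginal of $b^1$ on $T_{-i}$. By caution, the average $\bar\mu$ of the $\mu^k$ has full support. The belief of $(t_i,S)$ does not depend on $S$ and has three blocks of levels.

1. The first is $b^1$, with each $t_j$ replaced by $(t_j,\emptyset)$.
2. The second consists of $\mu^k\otimes\tau$ for $k=1,\dots,K$, with each $(c_j,t_j)$ replaced by $(c_j,(t_j,\{c_j\}))$.
3. The third has one level for each $s=1,\dots,m$, with marginal $\bar\mu$ on $C_{-i}$. Its support consists of all $(c_j,(t_j,S_j))_{j\ne i}$ such that $\tau(t_{-i})>0$ and, for each $j$, $|S_j|\le s$ and $c_j$ is optimal under $u_j^{+S_j}$ and $b_j(t_j)$.

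The distributions in the third block exist because every $c_{-i}$ occurs in the prescribed support, with $S_j=\{c_j\}$.

The marginal on choices is $(\mu^1,\mu^1,\dots,\mu^K,\bar\mu,\dots,\bar\mu)$, which is equivalent to $(\mu^1,\dots,\mu^K)$. Thus all rankings are preserved, and all types believe in rationality by Lemma 3.1(a). The last level gives richness. For each $t_j$ deemed possible, the empty set first occurs in block 1, each singleton in block 2, and each allowed set of size $s\ge2$ at the $s$-th level of block 3. This remains true when types with the same belief are pooled. So all types are $u$-centered. $\square$

### 4.4 Proof of Theorem 4.2

We build standard beliefs and then take a limit. The first lemma is essentially Proposition 2 of Blume et al. (1991b).

**Lemma 4.2 (Lexicographic limits).** Every sequence $(p_r)$ of probability distributions on a finite set has a subsequence and an associated lexicographic belief $b$ such that, along the subsequence,

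(a) $p_r(E)>0$ if and only if $b$ deems $E$ possible;

(b) if $E$ is possible and $p_r(F)/p_r(E)\to0$, then $\ell(E)<\ell(F)$;

(c) for each $f$, the expectation of $f$ under $p_r$ eventually has sign $\operatorname{sgn}_bf$.

**Lemma 4.3 (From respect of preferences to independent costs).** Let $t_i$ be cautious and respect preferences, with $b_i(t_i)=(b^1,\dots,b^K)$. Put $a_k=(m+1)^{K-k}$. For all large integers $r$ there is a distribution $P_r$ on the profiles $(c_j,t_j,S_j)_{j\ne i}$, where $S_j\subseteq C_j$, such that

(a) its marginal on $C_{-i}\times T_{-i}$ is proportional to $\sum_kr^{a_k}b^k$;

(b) if $P_r(c_j,t_j,S_j)>0$, then $c_j$ is optimal under $u_j^{-S_j}$ and $b_j(t_j)$;

(c) if $P_r(t_{-i})>0$, then $P_r(t_{-i},S_{-i})>0$ for all $S_{-i}$;

(d) conditional on any $t_j$ of positive probability, the distribution of $S_j$ is a finite mixture of distributions $\pi_q$ with $0<q\le1/r$.

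It remains to prove (R2). Take a model in which all types are cautious and respect preferences. Let $\Theta_i=T_i\times2^{C_i}$ and $w_i(t_i,S)=u_i^{-S}$. Give $(t_i,S)$, for every $S$, the belief obtained by applying Lemma 4.2 to the sequence $(P_r)$ of $t_i$.

Since $a_1>\dots>a_K$, Lemma 4.3(a) shows that the $P_r$-expectation of any $f$ on $C_{-i}\times T_{-i}$ eventually has sign $\operatorname{sgn}_{b_i(t_i)}f$. By Lemma 4.2(c), the marginal of the new belief on $C_{-i}\times T_{-i}$ is equivalent to $b_i(t_i)$. In particular, rankings are preserved. Belief in rationality and richness now follow from Lemma 4.3(b),(c) and Lemma 4.2(a).

By Lemma 4.3(d) and (1),
$$P_r(t_j,S')\le\tfrac2r\,P_r(t_j,S)\quad\text{whenever }|S'|>|S|.\tag{2}$$
Sum (2) over the $t_j$ whose new belief is $h_j$, and apply Lemma 4.2(b). This shows that every type is $u$-centered.

For the trimmed sets, replace $S_j=C_j$ by $\emptyset$ in $P_r$ before taking the limit. The two sets have the same optimal choices, and (2) persists because only $\emptyset$ gains probability. $\square$

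### 4.5 Proof of Theorem 4.3

**(a) implies (b).** This holds for every $\varepsilon\le1/2$. Use the types $(t_i,S)$ above, now with the standard beliefs $P_r$. Take $r\ge1/\varepsilon$ so large that each of the finitely many types keeps its ranking. Lemma 3.1(a) and Lemma 4.3(b),(c) give belief in rationality and richness. Lemma 4.3(d) gives Definition 3.4, since pooling types with the same belief produces a mixture of mixtures.

**(b) implies (a).** Statement (b) becomes stronger as $\varepsilon$ decreases, and there are finitely many choices. So it suffices to show that a choice $c_i$ satisfying (b) for every $\varepsilon=1/r$, $r\ge2$, is properly rationalizable. The limit argument parallels the one by which Asheim (2001) relates his definition to Schuhmacher's.

In the $r$-th model we may assume that all types satisfy the three conditions. They are cautious by Lemma 4.1. Let $P$ be the belief of any type, let $c\succ c'$ for an opponent's belief $h_j$, and let $\mathcal F$ be the family of sets $S$ such that $c'$ is optimal under $u_j^{-S}$ and $h_j$. By Lemma 3.1(b), the map $S\mapsto S\setminus\{c\}$ is injective on $\mathcal F$, lowers size by one, and produces sets for which $c$ is the only optimal choice. Belief in rationality and (1) give
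$$P(c',h_j)\le\sum_{S\in\mathcal F}P(h_j,u_j^{-S})\le\frac2r\sum_{S\in\mathcal F}P\big(h_j,u_j^{-(S\setminus\{c\})}\big)\le\frac2r\,P(c,h_j).\tag{3}$$

There are finitely many rankings. Pass to a subsequence along which, for each $j$, the set $T_j$ of rankings of $j$'s types is constant, and so is the ranking $t_i^*$ of the type supporting $c_i$. For each $r$ and each $t_j\in T_j$, select a type with ranking $t_j$. In its belief, replace every opponent's type by that type's ranking. This gives a distribution $p_r^{t_j}$ on $C_{-j}\times T_{-j}$ whose ranking is $t_j$. By summation, it inherits caution and (3), with rankings in place of beliefs.

Let $b_j(t_j)$ be obtained from $(p_r^{t_j})_r$ by Lemma 4.2. By part (c), the type $t_j$ has ranking $t_j$. By parts (a) and (b), every type is cautious and respects preferences. Since $c_i$ is optimal for $t_i^*$, it is properly rationalizable. $\square$

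### 4.6 Proof of Theorem 4.4

List $W_1$ as $v_1,\dots,v_N$ so that nearer functions come first. For $y\in\mathbb R^m$ put $v_k(c,y)=\sum_ev_k(c,e)y_e$. Let $X$ be the set of full-support distributions on $C_2$, and let $O_k(x)$ be the set of maximizers of $v_k(\cdot,x)$. Note that $u_1(c,x)=x_c$.

**Lemma 4.4 (The list sorts the choices).** Let $x\in X$. Every choice belongs to some $O_k(x)$. If $c\in O_k(x)$ and $x_e>x_c$, then $e\in O_l(x)$ for some $l<k$.

For $S\subsetneq C_1$, let $x^S\in X$ be proportional to $\mathbf 1+\mathbf 1_S$. Let $k(S)$ be the least $k$ with $O_k(x^S)\not\subseteq S$, which exists by Lemma 4.4. Put
$$O(S)=O_{k(S)}(x^S),\qquad Q(S)=O(S)\setminus S\neq\emptyset.$$

**Lemma 4.5 (The first exit from $S$).** Let $c\in Q(S)$ and $y\in\mathbb R^m$. If $v_{k(S)}(c,y)\ge v_{k(S)}(c',y)$ for all $c'\in O(S)$, then $y_c\ge y_e$ for all $e\notin S$.

We first show that distinct sets with the same index have disjoint $Q$'s. Suppose that $k(S)=k(S')$ and $c\in Q(S)\cap Q(S')$. Lemma 4.5 with $y=x^{S'}$ gives $x_e^{S'}\le x_c^{S'}$ for all $e\notin S$. Since $c\notin S'$, this means $S'\subseteq S$. By symmetry $S=S'$. Therefore
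$$\sum_{S\subsetneq C_1}|Q(S)|\le mN.\tag{4}$$

Next, let $L$ be the subspace of those $y$ for which $v_{k(S)}(\cdot,y)$ is constant on $O(S)$. Its codimension is at most $|O(S)|-1$. Lemma 4.5, applied to $y$ and $-y$, shows that every $y\in L$ is constant outside $S$. So the codimension is at least $m-|S|-1$. Hence $|O(S)|\ge m-|S|$ and $|Q(S)|\ge m-2|S|$. With $\rho=\lfloor(m-1)/2\rfloor$, (4) yields
$$N\ge\sum_{s=0}^{\rho}\frac{m-2s}{m}\binom ms=\sum_{s=0}^{\rho}\left[\binom{m-1}{s}-\binom{m-1}{s-1}\right]=\binom{m-1}{\rho}.$$
The second inequality of the theorem follows from the standard estimate $\binom{2k}{k}\ge4^k/(2\sqrt k)$ for $k\ge1$.

Finally, suppose that $v_{k(S)}(c_1,c_2)=u_1(c_1,c_2)+z(c_1)$. If some $e\notin S$ were outside $O(S)$, then $y=\mathbf 1_{\{e\}}-\frac1m\mathbf 1$ would violate Lemma 4.5. So every choice outside $S$ maximizes $x_c^S+z(c)$. It follows that $z$ is constant outside $S$ and strictly smaller on $S$. Thus $v_{k(S)}$ determines $S$, and $N\ge2^m-1$. $\square$

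### 4.7 Proof of Theorem 4.5

The following lemma adapts the usual construction for iterated admissibility (Brandenburger et al., 2008; Perea, 2012).

**Lemma 4.6 (Rounds of assumption).** For both classes, $D_i^k=C_i^{k+1}$ for all $i$ and $k$. Moreover, there is a model in $\mathcal R\cap\mathcal N$ in which each $a\in C_i^1$ is optimal for a type that lies in $\Theta_i^k$ exactly when $a\in C_i^{k+1}$.

A choice optimal for a type in $\bigcap_k\Theta_i^k$ lies in $\bigcap_kD_i^k=\bigcap_kC_i^k$. The converse follows from the model in the lemma. $\square$

## 5 Concluding Remarks

### 5.1 Closest utility functions

Lemma 3.1(c) lets us extend Liu's Theorem 4.2 itself to $n$ players and restore the condition of Perea and Roy, relative to $W^-$. For any two pairs $(c,\theta_j)$ and $(c',\theta'_j)$ that are deemed possible and share a belief, Liu requires:

(i) if $w_j(\theta_j)$ is nearer than $w_j(\theta_j')$, then the first pair is infinitely more likely;

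(ii) if $c\succ c'$, then $w_j(\theta_j)$ is nearer than $w_j(\theta_j')$.

**Proposition 5.1.** For any $n\ge2$, $c_i$ is properly rationalizable if and only if it is optimal for a type with utility function $u_i$ that expresses common full belief in caution, (i) and (ii). Condition (ii) may be replaced by the following: in every pair $(c,\theta_j)$ deemed possible, $w_j(\theta_j)$ is the nearest function in $W_j^-$ making $c$ optimal under $\beta_j(\theta_j)$.

**Proof.** We have $c\succ c'$ exactly when $|B(c)|<|B(c')|$, so the last condition implies (ii). Caution, (i) and (ii) make the reduction respect preferences.

Conversely, take a model whose types are cautious and respect preferences. Repeat last levels so that different types have beliefs of different lengths. Give $(t_i,S)$ the utility function $u_i^{-S}$ and the belief of $t_i$, with each $(c,t_j)$ replaced by $(c,(t_j,B(c)))$, where $B(c)$ is computed for $t_j$. Two new types share a belief exactly when they come from the same old type. Caution is inherited, (i) follows from respect of preferences, and the last condition follows from Lemma 3.1(c). $\square$

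### 5.2 The role of uncertainty about rates

The mixtures in Theorem 4.3 cannot in general be replaced by one commonly known rate for each player. Let players 1 and 2 each have two choices, paying 1 and 0 whatever the others do. Player 3 has three choices. Choice $A$ pays 1 if player 1 takes her inferior choice and 0 otherwise, and $B$ does the same for player 2. Choice $D$ pays $2/3$ for each of the two who takes her inferior choice.

Both $A$ and $B$ are properly rationalizable, since either mistake may be deemed infinitely more likely than the other. Fixed rates give mistake probabilities $p_j=q_j(1-q_j)>0$. Then $A$ can be optimal only if $p_1\ge2p_2$, and $B$ only if $p_2\ge2p_1$. So at least one of them is lost.

### 5.3 Scope of the results

Our shocks are large, and it is their probability that is small. For $n>2$ we have not treated versions of proper rationalizability that impose independence between opponents. The conditions for iterated admissibility, unlike those in Theorems 4.1–4.3, still refer explicitly to choices. Theorem 4.4 concerns representations of types. It does not bound sets $W$ that merely produce the right choices in one particular game, and for arbitrary utility functions it leaves a gap of order $\sqrt m$.

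## 6 Proofs

**Proof of Lemma 3.1.** (a) The shock does not affect comparisons within $S$ or within its complement. By the choice of $M$, it decides every comparison between the two at the first level.

(b) Since $c'$ is not best in $C_i$, we have $S\ne C_i$, and $c'$ is best in $C_i\setminus S$. Hence $c\in S$, and $c$ is strictly better than every element of $C_i\setminus S$.

(c) By (a), $c$ is optimal under $u_i^{-B(c)}$. By (b), every $S$ for which $c$ is optimal contains $B(c)$. $\square$

**Proof of Lemma 4.1.** Let $h_{-i}$ be possible and fix $c_{-i}$. Take $v_j=u_j^{+\{c_j\}}$ or $v_j=u_j^{-(C_j\setminus\{c_j\})}$, according to the case. Then $c_j$ is the only optimal choice under $v_j$. By richness $(h_{-i},v_{-i})$ is possible, and by belief in rationality so is $(c_{-i},h_{-i})$.

Now let $\theta_i$ be $u$-centered. Over $W^+$, a possible event $(h_j,v)$ with $v\ne u_j$ comes later than $(h_j,u_j)$. So only $u_j$ occurs at level 1, and belief in rationality gives the claim.

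Over $W^-$, let $h_j$ be possible, with $c\succ c'$. Choose $S$ such that $(c',h_j,u_j^{-S})$ has level $\ell(c',h_j)$. Then $c'$ is optimal under $u_j^{-S}$. Lemma 3.1(b), belief in rationality, richness and centeredness give
$$\ell(c,h_j)\le\ell\big(h_j,u_j^{-(S\setminus\{c\})}\big)<\ell(h_j,u_j^{-S})\le\ell(c',h_j).\qquad\square$$

**Proof of Lemma 4.2.** We show that, along a subsequence,
$$p_r=\sum_{k=1}^K\alpha_r^kb^k\quad\text{with }\alpha_r^k>0\text{ and }\alpha_r^{k+1}/\alpha_r^k\to0.$$
Parts (a)–(c) then follow by comparing leading terms.

Pass to a subsequence with constant support $Y$ and limit $b^1$, and use induction on $|Y|$. Let $\alpha_r$ be the minimum of $p_r(z)/b^1(z)$ over the support of $b^1$. Then $0<\alpha_r\le1$ and $\alpha_r\to1$. If $\alpha_r=1$ infinitely often, then $p_r=b^1$ along a subsequence. Otherwise, for large $r$ we have $p_r=\alpha_rb^1+(1-\alpha_r)p_r'$, where $p_r'$ is a distribution whose support is a proper subset of $Y$. Apply the induction hypothesis to $(p_r')$. $\square$

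**Proof of Lemma 4.3.** Let $p=\sum_kr^{a_k}b^k$. We suppress the dependence on $r$.

*Step 1: one opponent.* Fix $j\ne i$ and a type $t_j$ deemed possible. Write $p(c)=p(c,t_j)$ and $a(c)=a_{\ell(c,t_j)}$, where the level is finite by caution. Then $a(c)\ge1$, and $p(c)/r^{a(c)}$ has a positive finite limit. Respect of preferences gives
$$e\succ c\ \Longrightarrow\ a(e)\ge(m+1)\,a(c).\tag{5}$$

For each $c\in C_j$, fix a linear order $L_c$ that refines the ranking of $t_j$ and puts $c$ first in its indifference class. Let $q_c=r^{-a(c)}$. Draw $S$ from $\pi_{q_c}$ and select the $L_c$-first choice outside $S$, or the $L_c$-first choice of all if $S=C_j$. By Lemma 3.1(a), the selected choice is optimal under $u_j^{-S}$.

Let $\gamma_c$ be the joint distribution of the selected choice and $S$, and let $g_c$ be its marginal on $C_j$. If $e$ has $k$ predecessors in $L_c$, then
$$g_c(e)=(1-q_c)q_c^k+q_c^{|C_j|}\,\mathbf 1[k=0]\sim q_c^k.$$

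Define a square matrix $G$ by
$$G_{ec}=\frac{p(c)\,g_c(e)}{g_c(c)\,p(e)}.$$
Its diagonal entries equal 1. If $e$ stands $s$ places after $c$ in $L_c$, with $s$ negative when $e$ comes first, then
$$G_{ec}=O\big(r^{(1-s)a(c)-a(e)}\big).$$
For $s\ge1$ the exponent is at most $-a(e)\le-1$. For $s\le-1$ we have $e\succ c$ and $1-s\le m$, so by (5) the exponent is at most $-a(c)\le-1$.

Thus $G$ converges to the identity. For large $r$, the system $G\alpha=\mathbf 1$ therefore has a strictly positive solution. Put
$$\lambda_{t_j}=\sum_{c\in C_j}\alpha_c\frac{p(c)}{g_c(c)}\,\gamma_c.$$
This measure gives the choice $e$ mass $p(e)\sum_cG_{ec}\alpha_c=p(e)$. It pairs each set $S$ only with choices optimal under $u_j^{-S}$. Its marginal on sets is a positive combination of the $\pi_{q_c}$, and $q_c\le1/r$.

*Step 2: all opponents.* For the profiles $t_{-i}$ deemed possible, let $P_r\big((c_j,t_j,S_j)_{j\ne i}\big)$ be proportional to
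$$p(c_{-i},t_{-i})\prod_{j\ne i}\frac{\lambda_{t_j}(c_j,S_j)}{p(c_j,t_j)},$$
and let it be zero elsewhere. Each fraction sums to 1 over $S_j$. This gives (a), and shows that the marginal on $(c_j,t_j,S_j)$ is proportional to $\lambda_{t_j}(c_j,S_j)$. Parts (b) and (d) follow. For (c), choose for each $j$ a choice $c_j$ with $\lambda_{t_j}(c_j,S_j)>0$, and note that $p(c_{-i},t_{-i})>0$ by caution. $\square$

**Proof of Lemma 4.4.** Consider the model with complete information and one type per player in which player 1 holds the single-level belief $x$, and player 2 lists the choices of player 1, one per level, in order of nonincreasing $x_c$. Both types are cautious and respect preferences, since $u_2\equiv0$. By (R2), some $W$-regular type $\theta_1$ has a belief about choices equivalent to $x$.

Select any $c^k\in O_k(x)$ for $k=1,\dots,N$. Add to the model of $\theta_1$ types $\theta^k$ with the belief of $\theta_1$ and utility function $v_k$. Add also a type $\theta_2$, with any utility function in $W_2$, whose $k$-th level is concentrated on $(c^k,\theta^k)$. Each $\theta^k$ is $W$-regular, and $\theta_2$ believes in rationality, is rich and is $u$-centered. So $\theta_2$ is $W$-regular.

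By (R1), its reduction is cautious and respects preferences. Caution means that every choice occurs among the $c^k$. If we select $c^k=c$ and $x_e>x_c$, respect of preferences means that $e=c^l$ for some $l<k$. $\square$

**Proof of Lemma 4.5.** Suppose that $y_e>y_c$ for some $e\notin S$. For small $\eta>0$, normalize $x^S+\eta y$ to a point $x\in X$. Since $x_e^S=x_c^S$, we have $x_e>x_c$.

Under $v_{k(S)}$ and $x$, the choice $c$ is at least as good as the members of $O(S)$ by hypothesis, and strictly better than all other choices by continuity. So $c\in O_{k(S)}(x)$. Continuity also gives $O_l(x)\subseteq O_l(x^S)\subseteq S$ for all $l<k(S)$. None of these sets contains $e$, which contradicts Lemma 4.4. $\square$

**Proof of Lemma 4.6.** We use two facts.

(F1) A choice optimal for $(b^1,\dots,b^K)$ is optimal for the normalization of $\sum_{k\le l}\eta^kb^k$, for every $l\le K$ and small $\eta>0$.

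(F2) In both classes, if $(c,\theta_j)$ is deemed possible and $w_j(\theta_j)=u_j$, then $c$ is optimal for $\theta_j$. In $\mathcal R$ this is belief in rationality. In $\mathcal N$, caution pairs a best choice with a type having the same belief. If $c$ were not best, that type's utility function would be nearer than $u_j$ itself, which is impossible.

*Upper bounds.* Caution and (F1) give $D_i^0\subseteq C_i^1$. Suppose that $D_j^k=C_j^{k+1}$ for all $j$, and let $c_i$ be optimal for a type in $\Theta_i^{k+1}$. Then $c_i\in C_i^{k+1}$. By Definition 3.6(b), the $k$-good profiles deemed possible form the support of an initial segment of the type's belief. By Definition 3.6(a) and (F2), their choice profiles are exactly $C_{-i}^{k+1}$. By (F1), $c_i\in C_i^{k+2}$. Hence
$$D_j^k=C_j^{k+1}\text{ for all }j\ \Longrightarrow\ D_i^{k+1}\subseteq C_i^{k+2}\text{ for all }i.\tag{6}$$

*The model.* Choose $k^*$ such that $C_i^k=C_i^{k^*}$ for all $i$ and all $k\ge k^*$. For $a\in C_i^1$, let $\kappa(a)$ be the largest $l\le k^*$ with $a\in C_i^{l+1}$. For each $l\le\kappa(a)$, fix a distribution $\mu_a^l$ with support $C_{-i}^l$ for which $a$ is optimal. Put $\mu_a=(\mu_a^{\kappa(a)},\dots,\mu_a^0)$.

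Let $v_i^c$ and $\tilde v_i^c$ be $u_i$ with a bonus of $M$ and of $2M$, respectively, on the choice $c$. The types of $i$ are the pairs $(a,v)$, where $a\in C_i^1$ and the utility function $v$ is $u_i$ or one of these functions. Fix $a_j^0\in C_j^1$. Put $\varphi(c_j)=(c_j,u_j)$ if $c_j\in C_j^1$, and $\varphi(c_j)=(a_j^0,\tilde v_j^{c_j})$ otherwise.

The belief of $(a,v)$ is $\mu_a$, with each $c_j$ paired with $\varphi(c_j)$, followed by one more level. That level draws $c_{-i}$ from $\mu_a^0$ and, independently, $a_{-i}$ uniformly from $C_{-i}^1$. It gives $j$ the type $(a_j,v_j^{c_j})$ if $c_j$ is best in the ranking of $\mu_{a_j}$, and $(a_j,\tilde v_j^{c_j})$ otherwise.

The last level ensures caution and changes no ranking, so $a$ is optimal for $(a,u_i)$. Every choice is optimal for the type it is paired with. By (F1), a choice outside $C_j^1$ is best for no type. Hence best choices are paired with $u_j$ or a bonus of $M$, and all other choices with a bonus of $2M$. The model therefore lies in $\mathcal R\cap\mathcal N$.

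*Induction.* We show that $D_i^k=C_i^{k+1}$, and that $(a,u_i)\in\Theta_i^k$ exactly when $a\in C_i^{k+1}$. For $k=0$ this follows from the above. Assume it for $k$.

If $(a,u_i)\in\Theta_i^{k+1}$, then $a\in C_i^{k+2}$ by (6). Conversely, let $a\in C_i^{k+2}$, so that $(a,u_i)\in\Theta_i^k$. The $k$-good profiles this type deems possible are exactly the $(c_j,\varphi(c_j))_{j\ne i}$ with $c_{-i}\in C_{-i}^{k+1}=D_{-i}^k$. They form the support of the initial segment ending with $\mu_a^{\min(k+1,k^*)}$. Both parts of Definition 3.6 hold, so $(a,u_i)\in\Theta_i^{k+1}$. Together with (6), this gives $D_i^{k+1}=C_i^{k+2}$. $\square$
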